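# Greedy Low-Rank Minimization Needs Its Off-Diagonal Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

The GECO algorithm minimizes a convex function of a matrix by repeatedly adding the leading singular pair of the gradient and refitting a small core matrix. A cheaper variant refits only the diagonal of the core, and the original analysis gives both the same $O(1/r)$ error at rank $r$. We show that the shortcut costs an exponential factor in the rank. For every $\kappa>1$, there are quadratics with condition number at most $\kappa$ and a rank-one minimizer on which the diagonal variant has error $\Omega(1/r)$, even with exact and unique singular vectors. On these instances GECO converges geometrically. We also determine the dependence on $\kappa$ and on the rank of the minimizer, and observe that one gradient step on the core restores the geometric rate.

## 1 Introduction

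We consider greedy methods for the problem
$$\min_{A:\ \mathrm{rank}(A)\le r} R(A),$$
where $R$ is a smooth convex function of a matrix. The GECO algorithm of Shalev-Shwartz, Gonen and Shamir (2011) collects leading singular vectors of the gradient in matrices $U,V$. After each addition it minimizes $R(UBV^T)$ over a square *core* $B$. This step can be expensive, so its authors also propose restricting $B$ to be diagonal. They point out that their guarantees are unaffected.

In this paper we ask what the off-diagonal entries of the core are worth. There is reason to expect that they are worth little on well-conditioned problems. The diagonal variant is orthogonal matching pursuit over the dictionary of rank-one matrices, and for sparse vectors that method converges geometrically. Moreover, when $R(A)=\frac12\|A-\bar A\|^2$, it computes the SVD of $\bar A$ and stops after $\mathrm{rank}(\bar A)$ iterations.

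We show that an arbitrarily small perturbation of the Hessian can destroy this behavior. For every condition number $\kappa>1$, the diagonal variant may need rank $\Omega(1/\epsilon)$ to get within $\epsilon$ of a *rank-one* minimizer. This is the same order that it needs without any strong convexity. With the full core, rank $O(\log(1/\epsilon))$ suffices.

Our method is to prescribe the sequence of gradients first, and then to find a quadratic that produces it. For large $\kappa$ this gives a short explicit example. For $\kappa$ near one, consecutive gradients must differ by almost orthogonal matrices, which leaves little room to steer the algorithm. We steer it by small changes on many time scales. Their effects on the singular vectors accumulate, while their total effect on the Hessian stays small.

### 1.1 Related work

The $O(1/r)$ rate goes back to the analysis of the orthogonal greedy algorithm by DeVore and Temlyakov (1996). The usual matching lower bounds, such as that of Jaggi (2013), use a target with no good sparse or low-rank approximation. They do not apply to a rank-one target.

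For sparse vectors, refitting the selected coefficients gives a geometric rate under restricted strong convexity (Shalev-Shwartz, Srebro and Zhang, 2010), and exact recovery under restricted isometry (Zhang, 2011). For matrices, Khanna et al. (2017) studied greedy selection through weak submodularity. Axiotis and Sviridenko (2021) proved that GECO competes with rank $k$ using rank $O(k\kappa\log(1/\epsilon))$. Their result is the closest to ours, and it uses the full core. We show that it cannot be extended to the diagonal variant for any $\kappa>1$.

For matrix completion the diagonal variant is known as orthogonal rank-one matrix pursuit. Wang et al. (2015) proved that it converges linearly, with a rate that depends on the dimension; see also Khanna, Tschannen and Jaggi (2016). Our instances have dimension $O(r)$, so they are consistent with rates of this kind. For linear matrix equations, Kressner and Sirković (2015) found numerically that a Galerkin projection greatly improves greedy rank-one updates. We know of no earlier proof of an exponential gap between the two corrections.

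## 2 GECO and its variants

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. An *atom* is a matrix $uv^T$ with $\|u\|=\|v\|=1$. It is a *leading atom* of $G$ if $u^TGv=\|G\|_{\rm op}$. The leading atom is unique when the largest singular value is simple.

**Algorithm 1**

1. **Input:** function $R$, rank $r$, tolerance $\tau\in[0,1)$.
2. **Initialize:** $A_0=0$, $U=[\,]$, $V=[\,]$.
3. **For** $t=1,\dots,r$:
   - Find unit vectors with $u_t^T\nabla R(A_{t-1})v_t\ge(1-\tau)\|\nabla R(A_{t-1})\|_{\rm op}$.
   - Append $u_t$ to $U$ and $v_t$ to $V$.
   - Compute $A_t$ by one of the corrections below.

### 2.1 Three corrections

**Full core.** $A_t$ minimizes $R$ over all matrices $UBV^T$. This is GECO.

**Diagonal core.** $A_t$ minimizes $R$ over $\mathrm{span}\{u_1v_1^T,\dots,u_tv_t^T\}$.

**One gradient step on the core.** Let $P_U,P_V$ be the orthogonal projections onto the column spans of $U,V$, and let $\beta$ be the smoothness parameter defined below. Set
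$$A_t=A_{t-1}-\beta^{-1}P_U\nabla R(A_{t-1})P_V .$$
This correction solves no inner problem. A related combination of rank increases and gradient steps appears in Uschmajew and Vandereycken (2015).

## 3 Analysis

We state two lower bounds for the diagonal core and then an upper bound for the other two corrections. The proofs are in the Appendix.

**Definition 1 (conditioning).** $R$ is $\kappa$-conditioned if it is $\sigma$-strongly convex and $\beta$-smooth in the Frobenius norm, with $\beta/\sigma\le\kappa$.

**Definition 2 (instance).** A *$\kappa$-instance with target $\bar A$* is a $\kappa$-conditioned quadratic
$$R(A)=\tfrac12\langle A-\bar A,\;Q(A-\bar A)\rangle .$$
It is *unambiguous for $r$ steps* if the diagonal variant with $\tau=0$ has a unique leading atom in each of its first $r$ iterations.

Our main result holds arbitrarily close to perfect conditioning.

**Theorem 1.** *For every $\kappa>1$ there is $c_\kappa>0$ with the following property. For every $r\ge1$ there is a $\kappa$-instance on square matrices of order $O_\kappa(r)$, with a rank-one target and unambiguous for $r$ steps, on which the diagonal variant with $\tau=0$ satisfies*
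$$R(A_t)\ge \frac{c_\kappa\,R(0)}{t+1}\qquad(0\le t\le r).$$

For larger $\kappa$ we obtain the dependence on $\kappa$ as well.

**Theorem 2.** *For every $\kappa\ge150$ and $r\ge1$ there is a $\kappa$-instance on square matrices of order $\lceil r/2\rceil+1$, with a rank-one target and unambiguous for $r$ steps, on which the diagonal variant with $\tau=0$ satisfies*
$$R(A_t)=\frac{R(0)}{1+150\,t/\kappa}\qquad(0\le t\le r).$$

The next theorem shows that the core need not be optimized exactly. For the full core the rate is due to Axiotis and Sviridenko (2021), and our proof is a short variation on theirs.

**Theorem 3.** *Let $R$ be $\kappa$-conditioned, and let $\bar A$ have rank at most $k$. With the full core, or with one gradient step on the core,*
$$R(A_t)-R(\bar A)\le\Big(1-\frac{(1-\tau)^2}{(2k+1)\kappa}\Big)^t\big(R(0)-R(\bar A)\big).$$

## 4 Application: Low-Rank Matrix Sensing

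In matrix sensing we observe $b=\mathcal A(\bar A)$ and minimize $\frac12\|\mathcal A(A)-b\|^2$. Every instance has this form, with $\mathcal A=Q^{1/2}$. Theorem 1 therefore applies to noiseless measurements whose restricted isometry constant is arbitrarily small at all ranks.

Let $r(k,\kappa,\epsilon)$ be the number of iterations that the diagonal variant with $\tau=0$ needs to reach $R(A_t)\le\epsilon R(0)$. We take the worst case over all dimensions and all $\kappa$-instances with a target of rank $k$.

**Corollary 1.** *For each $\kappa>1$ and all sufficiently small $\epsilon$, we have $r(k,\kappa,\epsilon)=\Theta_\kappa(k/\epsilon)$. For $\kappa\ge2$ and $\epsilon$ below an absolute constant, $r(k,\kappa,\epsilon)=\Theta(k\kappa/\epsilon)$ with absolute constants.*

**Proof.** Theorem 1 of Shalev-Shwartz et al. (2011) covers the diagonal variant and gives $R(A_t)\le2\beta\|\bar A\|_{\rm tr}^2/t$. Since $\|\bar A\|_{\rm tr}^2\le k\|\bar A\|^2\le 2kR(0)/\sigma$, this is at most $4k\kappa R(0)/t$.

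For the lower bound, place $k$ copies of a rank-one instance on diagonal blocks. On the other blocks let $Q$ act as multiplication by $\sigma$. Scale the $k$ targets by generic numbers in $[1,\sqrt2]$, so that no two blocks ever tie. Each iteration then advances the run in exactly one block.

Write the lower bound for one block as $R(A_t)\ge\phi(t)R(0)$. In both theorems $\phi$ is convex, so the combined instance satisfies $R(A_t)\ge\frac12\phi(t/k)R(0)$. For the second claim, use Theorem 2 when $\kappa\ge150$, and Theorem 1 with condition number $2$ otherwise. ∎

By comparison, $r(k,1,\epsilon)\le k$, and the other two corrections need $O(k\kappa\log(1/\epsilon))$ iterations.

## 5 Discussion

For the diagonal variant, good conditioning and a low-rank minimizer do not improve the worst-case exponent. One gradient step on the whole core gives a geometric rate, which makes it a safer way to avoid the full correction.

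The constant $c_\kappa$ in our construction is extremely small when $\kappa$ is near one, and we have not optimized it. Our Hessians are general operators, and it remains open whether the gap occurs for entrywise weighted least squares. The lower bounds also do not cover replacement steps or other rules for choosing $(u_t,v_t)$.

## A Proofs

### A.1 From gradients to a quadratic

Both lower bounds rely on the two lemmas of this subsection. A *script* for $\bar A$ consists of matrices $G_0,\dots,G_L$ and atoms $a_1,\dots,a_L$ such that:

- $a_{t+1}$ is a leading atom of $G_t$ for $t<L$;
- $\langle G_t,a_j\rangle=0$ for $j\le t$;
- the numbers $\epsilon_t=\langle G_t,\bar A\rangle$ are positive and strictly decreasing.

The script is *strict* if these leading atoms are unique. Put $G_{L+1}=0$, $\epsilon_{L+1}=0$ and $\gamma_t=\sqrt{\epsilon_t-\epsilon_{t+1}}$. Let $S=\mathrm{span}\{\bar A,a_1,\dots,a_L\}$. Let $\Gamma$ be the linear map from $\mathbb R^{L+1}$ to matrices whose $t$-th column is $(G_t-G_{t+1})/\gamma_t$.

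**Lemma 1.** *Suppose that a strict script satisfies*
$$a\|x\|\le\|\Gamma x\|\le b\|x\|,\qquad \mathrm{dist}(\Gamma x,S)\le d\|x\|$$
*for all $x$, where $2d<a$. Then there is an instance with target $\bar A$ and condition number at most $\big(\frac{b+d}{a-2d}\big)^2$, unambiguous for $L$ steps, on which $R(A_t)=\epsilon_t/2$ for $t\le L$.*

**Proof.** Set $Q=\Gamma\Gamma^T+a^2P_{S^\perp}$. The map $P_S\Gamma$ has singular values in $[a-d,b]$. Since $\dim S\le L+1$, it is a bijection onto $S$. Hence the surjective map $[P_S\Gamma,\ aP_{S^\perp}]$ has singular values in $[a-d,b]$. The map $[\Gamma,\ aP_{S^\perp}]$ differs from it by at most $d$, so the spectrum of $Q$ lies in $[(a-2d)^2,(b+d)^2]$.

The atoms are linearly independent, because $G_t$ is orthogonal to $a_1,\dots,a_t$ but not to $a_{t+1}$. The map $\Gamma^T$ is injective on $S$, and $\Gamma^Ta_j$ is supported on coordinates $0,\dots,j-1$. So some $A_t\in\mathrm{span}\{a_1,\dots,a_t\}$ satisfies
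$$\Gamma^TA_t=(\gamma_0,\dots,\gamma_{t-1},0,\dots,0).$$
Since $\Gamma^T\bar A=(\gamma_0,\dots,\gamma_L)$, we get $-\nabla R(A_t)=Q(\bar A-A_t)=G_t$.

Thus $A_t$ minimizes $R$ over the span of the first $t$ atoms, and the next selected atom is $a_{t+1}$, up to sign. By induction these are the iterates. Finally, $2R(A_t)=\langle G_t,\bar A-A_t\rangle=\epsilon_t$. ∎

**Lemma 2.** *Suppose that a script ends with the matrices $H_t/(T+t)$, $t=0,\dots,L'$, where $T>0$ and $\langle H_t,\bar A\rangle=1$. Then the corresponding columns of $\Gamma$ form the map $\Phi O$, where $O$ is orthogonal and*
$$\Phi=\big[\,H_0/\sqrt T,\ H_1-H_0,\ \dots,\ H_{L'}-H_{L'-1}\,\big].$$

**Proof.** Let $h_t=(\sqrt T,1,\dots,1,0,\dots,0)/(T+t)$, with $t$ ones, and let $h_{L'+1}=0$. Then $\Phi h_t=H_t/(T+t)$, and $\langle h_t,h_{t'}\rangle=1/(T+t')$ for $t\le t'\le L'$. The differences $h_t-h_{t+1}$ are therefore orthogonal, and their norms are the corresponding numbers $\gamma$. Normalized, they are the columns of $O$. ∎

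### A.2 Proof of Theorem 2

Let $n=\lceil r/2\rceil$ and $T=\kappa/150$. With $e_0,\dots,e_n$ the standard basis, put
$$E_i=e_ie_i^T,\qquad \bar A=E_0,\qquad W_i=\tfrac12(e_0+e_i)(e_0-e_i)^T .$$
The atoms are $W_1,W_1^T,\dots,W_n,W_n^T$. Define
$$H_{2i-2}=2W_i+\sum_{1\le j<i}E_j,\qquad H_{2i-1}=2W_i^T+\sum_{1\le j<i}E_j,\qquad H_{2n}=I .$$
For $t<2n$, the largest singular value of $H_t$ is $2$, and the next is at most $1$. Each $H_t$ is orthogonal to the earlier atoms and has $\langle H_t,\bar A\rangle=1$. So $G_t=H_t/(T+t)$ is a strict script.

Let $F_i=W_i-W_i^T$. Since $W_i+W_i^T=E_0-E_i$, the $E_i$ and $F_i$ form an orthogonal basis of $S$, with $\|F_i\|^2=2$. For $x=(\sqrt Tq_0,p_1,q_1,\dots,p_n,q_n)$ we have
$$\Phi x=q_0E_0+\sum_{i=1}^n(2q_i-q_{i-1})E_i+\sum_{i=1}^n(q_i+q_{i-1}-2p_i)F_i\ \in S.$$
Let $X$ and $Y$ be the norms of the coefficient vectors of the $E_i$ and of the $F_i$. Then
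$$\|\Phi x\|^2=X^2+2Y^2\le25(\|p\|^2+\|q\|^2)\le25\|x\|^2 .$$

The inequality $(2q_i-q_{i-1})^2\ge2q_i^2-q_{i-1}^2$ gives $X^2\ge\sum_{i\ge1}q_i^2$. Also $X^2\ge q_0^2$, so $\|q\|^2\le2X^2$. Together with $\|p\|\le Y/2+\|q\|$, this yields
$$\|x\|^2/T\le\|p\|^2+\|q\|^2\le6\|\Phi x\|^2.$$
Lemmas 1 and 2 apply with $d=0$ and $b^2/a^2=150T=\kappa$. They give $R(A_t)/R(0)=T/(T+t)$. ∎

### A.3 The main lemma

In the preceding example, every two atoms add one entry to an identity matrix in the gradient. The key to Theorem 1 is a way to grow such a matrix with almost orthonormal increments. The use of many scales is inspired by Menshov's (1923) orthogonal series with large partial sums.

From now on $\delta>0$ is sufficiently small, and all constants in $O(\cdot)$ are absolute.

A *routine with offset $\eta$* is a sequence of square matrices $X_0,\dots,X_\Lambda$ of operator norm at most $1$. Each transition $X_t\to X_{t+1}$ is labelled a *pick* or a *drift*. At a pick we require that $X_t$ has operator norm $1$ and a unique leading atom $a$, and that
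$$\langle X_{t'},a\rangle=-\eta\qquad\text{for all }t'>t. \tag{1}$$
The *decrement* of the pick is $X_t-X_{t+1}$. The *drift polynomial* is
$$P(z)=\sum_{t\text{ a drift}}z^t(X_{t+1}-X_t).$$

Set
$$s=\delta^2,\quad c=\sqrt{1-s^2},\quad J=\lceil\delta^{-5}\rceil,\quad \lambda=1-\delta,\quad \eta=\lambda c^J,\quad m=4^J,\quad N=2^Jm .$$
Then $Js^3=O(\delta)$ and $\eta\le e^{-1/(2\delta)}\le\delta^2$.

**Lemma 3.** *There is a routine with offset $\eta$ and $X_0=0$ whose $N$ picks have the atoms*
$$a_{\omega i}=u_\omega v_\omega^T\otimes y_{\omega i}y_{\omega i}^T,\qquad \omega\in\{1,2\}^J,\quad 1\le i\le m,$$
*and which has the following properties.*

*(a) Each of $\{u_\omega\}$ and $\{v_\omega\}$ is a basis of $\mathbb R^{2^J}$ consisting of unit vectors. For each $\omega$, the $y_{\omega i}$ are the unit vertices of a regular simplex centered at the origin of $\mathbb R^{m-1}$.*

*(b) Let $D(x)$ be the combination of the decrements with coefficients $x\in\mathbb R^N$. Then $\|D(x)\|=(1\pm O(\delta))\|x\|$. Moreover, $D(x)$ is within $O(\delta)\|x\|$ of a matrix*
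$$\sum_\omega t_\omega\,u_\omega v_\omega^T\otimes I+\sum_{\omega,i}\psi_{\omega i}a_{\omega i},\qquad t_\omega\in\mathbb R,\quad \|\psi\|\le\|x\|.$$

*(c) $\|P(z)\|=O(\delta)\sqrt N$ for all complex $z$ with $|z|=1$.*

**Proof.** Let $\theta_j=\eta c^{-j}$, so that $\theta_J=\lambda$. For $j=0,\dots,J$ we build routines of *level $j$*. They start at $(\lambda-\theta_j)I$, end at $-\theta_jI$, and have $\Lambda_j=5^j(m+1)$ transitions. Their atoms have trace $c^j$.

**Step 1: simplices.** When $m$ is a power of $4$, the space $\mathbb R^m$ has $m/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm m^{-1/2}$ (Calderbank et al., 1997). Take a vector $\zeta$ from one basis, and assign a different one of the remaining bases to each $\omega$. Change signs so that all assigned vectors $e_{\omega i}$ have inner product $m^{-1/2}$ with $\zeta$.

Write $n=m-1$. Identify $\zeta^\perp$ with $\mathbb R^n$, let $\Pi$ be the projection onto it, and put $y_{\omega i}=\sqrt{m/n}\,\Pi e_{\omega i}$. For a fixed $\omega$, which we omit,
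$$\sum_iy_i=0,\qquad \sum_iy_iy_i^T=\frac mn\Pi,\qquad \langle y_i,y_l\rangle=-\frac1n\quad(i\ne l).$$
In particular, the Gram matrix of the $y_iy_i^T$ is within $O(1/m)$ of the identity in operator norm.

Suppose each $\psi_\omega\in\mathbb R^m$ has sum zero, and let $M_\omega=\sum_i\psi_{\omega i}y_{\omega i}y_{\omega i}^T$. For $\omega\ne\omega'$ we have $\langle y_{\omega i},y_{\omega' l}\rangle=\frac mn(\Omega_{il}-\frac1m)$, where $\Omega$ is orthogonal and $\Omega_{il}^2=1/m$. On squaring and summing, the constant terms cancel, so
$$|\langle M_\omega,M_{\omega'}\rangle|=\frac{2m}{n^2}\,|\psi_\omega^T\Omega\psi_{\omega'}|=O(1/m)\,\|\psi_\omega\|\|\psi_{\omega'}\|. \tag{2}$$

**Step 2: level zero.** Fix $\omega$ and work in its basis. Let $\Pi_i=\Pi-y_iy_i^T$, the projection onto vectors with sum zero and $i$-th coordinate zero. Let $C_i$ be diagonal, with entries $-p_i$ before position $i$, zero at position $i$, and $\lambda$ after it, where
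$$p_i=\frac{\lambda(m-i)+(1+\eta)n/m}{n^2-2n+i-1}.$$
Define
$$Y_i=-\eta\Pi+(1+\eta)y_iy_i^T+\Pi_iC_i\Pi_i\quad(i\le m),\qquad Y_{m+1}=-\eta\Pi .$$
The routine makes one drift from $(\lambda-\eta)\Pi$ to $Y_1$, followed by the picks $Y_i\to Y_{i+1}$.

We have $Y_iy_i=y_i$, and the other eigenvalues on $\zeta^\perp$ lie in $[-\eta-p_i,\lambda-\eta]\subset(-1,1)$. For $l<i$, the choice of $p_i$ gives
$$y_l^TY_iy_l=-\eta+\frac{1+\eta}{n^2}+\frac mn\Big(-p_i\Big(1-\frac2n\Big)+\frac{\mathrm{tr}\,C_i}{n^2}\Big)=-\eta .$$
This proves (1).

Next we estimate the decrements. Row and column $i$ of $\Pi_iC_i\Pi_i$ vanish, and its other entries are
$$(C_i)_{ll'}-\frac{(C_i)_{ll}+(C_i)_{l'l'}}{n}+\frac{\mathrm{tr}\,C_i}{n^2}.$$
Also $p_i=O(1/m)$, $|p_i-p_{i+1}|=O(1/m^2)$ and $p_m=O(1/m^2)$. With $y_{m+1}=0$, it follows that
$$Y_i-Y_{i+1}=(1+\eta)y_iy_i^T-(\delta+\eta)y_{i+1}y_{i+1}^T+\mathcal E_i .$$
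The entries of $\mathcal E_i$ are $O(1/m)$ in rows and columns $i,i+1$, and $O(1/m^2)$ elsewhere. Hence, with $x_0=0$, entry $(l,l')$ of $\sum_ix_i\mathcal E_i$ is
$$O\Big(\frac{|x_{l-1}|+|x_l|+|x_{l'-1}|+|x_{l'}|}{m}+\frac{\|x\|_1}{m^2}\Big).$$
This matrix has norm $O(m^{-1/2})\|x\|$. Therefore
$$\Big\|\sum_ix_i(Y_i-Y_{i+1})-\sum_ix_iy_iy_i^T\Big\|=O(\delta)\|x\|. \tag{3}$$

**Step 3: the recursion.** Let $\varphi=\frac12\arcsin s$, and define the atoms
$$b_1=\begin{pmatrix}\cos\varphi\\ \sin\varphi\end{pmatrix}\begin{pmatrix}\cos\varphi&-\sin\varphi\end{pmatrix},\qquad b_2=\begin{pmatrix}\sin\varphi\\ \cos\varphi\end{pmatrix}\begin{pmatrix}-\sin\varphi&\cos\varphi\end{pmatrix}.$$
They satisfy
$$b_1+b_2=cI,\qquad \mathrm{tr}\,b_i=c,\qquad \langle b_1,b_2\rangle=-s^2,\qquad\langle b_1,b_1^T\rangle=c^2 .$$
The atoms $b_1,b_2^T$ have orthogonal left vectors and orthogonal right vectors, and so do $b_2,b_1^T$. Put $\hat b_1=b_1$ and $\hat b_2=b_2+(s^2/c^2)b_1^T$. Then
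$$\langle\hat b_1,\hat b_2\rangle=0,\qquad\langle\hat b_i,b_i\rangle=1,\qquad\|\hat b_2\|^2=1+s^4/c^4 .$$

Take two routines $X,X'$ of level $j$, and write $\theta=\theta_j$. The routine of level $j+1$ has five parts, each of $\Lambda_j$ transitions:

1. Drift in equal increments from $(\lambda-\theta/c)I$ to the first matrix of part 2.
2. Run $b_1\otimes X_t+(\lambda-\theta)\,b_2^T\otimes I$, with the labels of $X$.
3. Drift in equal increments to the first matrix of part 4.
4. Run $\hat b_2\otimes X'_t-(\theta/c^2)\,b_1^T\otimes I$, with the labels of $X'$.
5. Drift in equal increments to $-(\theta/c)I$.

In part 2, the singular values are those of $X_t$ together with $\lambda-\theta\in[0,1)$. The matrix in part 4 equals
$$b_2\otimes X'_t+b_1^T\otimes\frac{s^2X'_t-\theta I}{c^2},$$
so its singular values are those of $X'_t$ together with numbers at most $(s^2+\lambda)/c^2<1$. The unique leading atoms at the picks are thus $b_1\otimes a$ and $b_2\otimes a'$, where $a,a'$ are the atoms of $X,X'$. In the other parts the norm bound follows by convexity.

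We check (1). Within parts 2 and 4 it is inherited from $X$ and $X'$. Throughout part 4, the inner product with $b_1\otimes a$ is $-\theta\,\mathrm{tr}\,a=-\eta$. The final matrix has inner product $-(\theta/c)c^{j+1}=-\eta$ with every atom. Parts 3 and 5 then satisfy (1) by linearity.

Combine the $2^J$ routines of level zero in this way. The result starts at $0$ and has the stated atoms, with $u_\omega v_\omega^T=w_\omega:=b_{\omega_1}\otimes\dots\otimes b_{\omega_J}$. This proves (a).

**Step 4: the decrements.** Let $\hat w_\omega=\hat b_{\omega_1}\otimes\dots\otimes\hat b_{\omega_J}$. Each decrement is $\hat w_\omega$ tensored with a decrement of level zero. The $\hat w_\omega$ are orthogonal, and
$$\|\hat w_\omega-w_\omega\|^2=\|\hat w_\omega\|^2-1=O(Js^4)=O(\delta^3).$$
By (3), $D(x)$ is within $O(\delta)\|x\|$ of $\sum_{\omega,i}x_{\omega i}\,\hat w_\omega\otimes y_{\omega i}y_{\omega i}^T$. This sum has norm $(1\pm O(\delta))\|x\|$.

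Write $x_{\omega i}=\bar x_\omega+\psi_{\omega i}$, where $\bar x_\omega$ is the mean over $i$. The sum becomes
$$\frac mn\sum_\omega\bar x_\omega\hat w_\omega\otimes I+\sum_\omega\hat w_\omega\otimes M_\omega .$$
By (2) and $m\ge2^J$, we have $\sum_{\omega,\omega'}|\langle M_\omega,M_{\omega'}\rangle|=O(\|\psi\|^2)$. So replacing $\hat w_\omega$ by $w_\omega$ in the second term changes it by $O(\delta)\|x\|$.

For the first term, consider the maps $W=[b_1,\hat b_2]$ and $W'=[b_1,b_2+s^2b_1]$ from $\mathbb R^2$ to matrices. They differ by $O(s^3)$ and have operator norms $1+O(s^3)$. Their $J$-th tensor powers thus differ by $O(Js^3)=O(\delta)$. The range of $W'^{\otimes J}$ is spanned by the $w_\omega$. Since $m\|\bar x\|^2\le\|x\|^2$, this proves (b).

**Step 5: the drifts.** The drifts of level zero contribute $2^J$ orthogonal terms of norm $O(1)$ to $P(z)$. Their sum has norm $O(\sqrt{N/m})=O(\delta)\sqrt N$.

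In the passage from level $j$ to $j+1$, write the total changes in parts 1, 3 and 5 as $\Delta_1\otimes I$, $\Delta_3\otimes I$ and $\Delta_5\otimes I$. Up to $O(s)$, the matrix $b_1$ is $\mathrm{diag}(1,0)$, and $b_2,\hat b_2$ are $\mathrm{diag}(0,1)$. Hence each $\Delta_i$ is $O(s)$. Every routine changes by $-\lambda I$ from start to end. With $Z=\mathrm{diag}(1,-1)$, this gives
$$\Delta_1+\Delta_3+\Delta_5=\lambda(b_1+\hat b_2-I)=\tfrac12\lambda s^2Z+O(s^3). \tag{4}$$

The remaining part of $P(z)$ is
$$\sum_{j=0}^{J-1}B_{J-1}\otimes\dots\otimes B_{j+1}\otimes F_j\otimes I_{2^jn}, \tag{5}$$
where
$$B_j=z^{\Lambda_j}b_1+z^{3\Lambda_j}\hat b_2,\qquad F_j=\Big(\frac1{\Lambda_j}\sum_{t=0}^{\Lambda_j-1}z^t\Big)\big(\Delta_1+z^{2\Lambda_j}\Delta_3+z^{4\Lambda_j}\Delta_5\big).$$
Let $\rho_j=\Lambda_j|1-z|$. The average in $F_j$ has modulus at most $\min(1,2/\rho_j)$. The numbers $z^{2\Lambda_j}$ and $z^{4\Lambda_j}$ are within $\min(2,4\rho_j)$ of $1$. By (4),
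$$F_j=\mu_jZ+F_j',\qquad|\mu_j|\le s^2,\qquad\|F'_j\|=O\big(s^3+s\min(\rho_j,1/\rho_j)\big).$$

Since $\|B_j\|^2=2+s^4/c^4$, the factors other than $F_j$ multiply its norm in (5) by $O(\sqrt N)$. The terms containing $\mu_jZ$ are mutually orthogonal: where one has the factor $Z$, every term with larger $j$ has the factor $I_2$. The $\rho_j$ form a geometric sequence of ratio $5$, so $\sum_j\min(\rho_j,1/\rho_j)=O(1)$. The norm of (5) is therefore
$$O\big(s^2\sqrt J+Js^3+s\big)\sqrt N=O(\delta)\sqrt N .\qquad ∎$$

### A.4 Proof of Theorem 1

We build a script in three phases, estimate $\Gamma$, and finally remove ties. The first two phases turn a rank-one target into a large identity block in the gradient. The third runs copies of the routine.

Let
$$w=\frac{\delta^3}{\sqrt{(1+2\delta^2)(1+2\delta^4)}}.$$
By continuity there are arbitrarily small $\delta$ for which $1/w$ is a power of two. Fix such a $\delta$, and let $\Lambda$ be the number of transitions in Lemma 3. Choose an integer $h$ with $T:=w^{-h}\ge N\Lambda/\delta^2$. Put $K=\lceil\delta^{-2}\rceil$, and choose $\ell>h$ with $2^\ell-2^h\ge KT^2+2T/\delta^2$. None of these parameters depends on $r$.

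**Phase 1: splitting the target.** To *split* a rank-one matrix, adjoin two new dimensions to its column space and two to its row space. Choose orthonormal bases of these enlarged spaces in which it is a positive multiple of $(\delta,\delta,1)^T(\delta^2,\delta^2,1)$. Partition its entries as
$$\begin{pmatrix}*&2&2\\1&*&1\\1&3&1\end{pmatrix}.$$
This gives three numbered *pieces* and two *children*, marked $*$, all of rank one. In the order $1,2,3,*$, the norms decrease each time by a factor of at least $1/\delta$. Each child has $w$ times the norm of the matrix that was split.

Start with a rank-one $\bar A$ of norm $w^{h-\ell}$. Split it, and then its children, recursively down to depth $\ell$, but leave one node $C$ at depth $\ell-h$ unsplit. Then $\|C\|=1$. The $2^\ell-2^h$ nodes at depth $\ell$ have norm $1/T$. We call them *leaves* and count them as pieces.

The target is the sum of $C$ and all pieces, and these matrices are mutually orthogonal. Indeed, a matrix in the enlarged block of a child meets the older coordinates only in that child's entry. Matrices in disjoint branches even have orthogonal row spaces and orthogonal column spaces.

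Arrange the pieces in a tree. Piece 1 is followed by piece 2, and piece 2 by piece 3. Piece 3 is followed by the first piece of each child other than $C$.

Let $G_0$ be the root piece. At each step, select a largest piece in the current sum and replace it by its successors. The selected atom is that piece, normalized. The current pieces lie in disjoint branches, so this atom is leading. The current sum is orthogonal to all earlier atoms. The phase ends when the sum consists exactly of the leaves.

**Phase 2: building an identity block.** Enlarge the row and column spaces of $C$ to dimension $T$. Choose bases in which every entry of $C$ is $1/T$, and let $I_T$ be the identity on this block. Introduce also $N(\Lambda-1)$ *spare atoms*, each on a new row and a new column. Let $H_0$ be $I_T$ plus the sum of the spare atoms. Then
$$\|H_0\|_{\rm op}=1,\qquad\langle H_0,\bar A\rangle=1,\qquad\|H_0-I_T\|\le\delta\sqrt T .$$

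For each off-diagonal matrix unit $E$ of the block, do the following. Select and remove $K$ leaves, one at a time, adding $E/(KT)$ with each removal. Then select $E$ and remove $E/T$.

After this, $M\ge2T/\delta^2$ leaves remain. Select and remove them one at a time, adding $H_0/(MT)$ with each removal. The phase ends at $H_0/T$. Again each selected atom is leading, and each matrix is orthogonal to the atoms already selected.

The atoms of the first two phases are orthonormal. When $a$ is selected, we can write
$$G_t-G_{t+1}=c_a(a-\varrho_a),\qquad c_a=\langle a,\bar A\rangle,$$
where $c_a\varrho_a$ is the matrix added at that step. In each case $\gamma_t^2=(1-O(\delta^2))c_a^2$.

The map $x\mapsto\sum_ax_a\varrho_a$ has operator norm $O(\delta)$. In Phase 1, the $\varrho_a$ are orthogonal and have norm at most $\sqrt2\delta$. In Phase 2, they form orthogonal groups of equal matrices, and each group contributes operator norm $K^{-1/2}$ or $\|H_0\|/\sqrt M$, both at most $\delta$. Thus these columns of $\Gamma$ are within $O(\delta)$, in operator norm, of the selected atoms.

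The space $S$ contains all pieces, and hence $C$. It also contains the off-diagonal units. So it contains $I_T$, and also $ff^T$ for every $f\in\{\pm T^{-1/2}\}^T$. Using a Hadamard matrix of order $T$, fix orthonormal vectors $f_\omega$ of this form, one for each $\omega\in\{1,2\}^J$.

**Phase 3: running the routine.** Place $r$ copies of the routine, indexed by $\nu=0,\dots,r-1$, on new diagonal blocks. Time is divided into rounds $q=0,\dots,r+\Lambda-2$, of $N$ steps each. In round $q$, copy $\nu$ makes its transition number $q-\nu$, if that transition exists:

- A drift is spread evenly over the $N$ steps of the round.
- The $p$-th pick of the routine is made at once, at step $p$ of the round.

At most one copy makes a pick at any step. Exactly $N(\Lambda-1)$ steps have no pick, and at each of these we select and remove a spare atom.

Let $H_t$ be the direct sum of $I_T$, the remaining spare atoms, and the current matrices of the copies. Then $\|H_t\|_{\rm op}=1$ and $\langle H_t,\bar A\rangle=1$. The script continues with $H_t/(T+t)$.

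Suppose a copy makes the pick $(\omega,i)$. Write $u=u_\omega\otimes y_{\omega i}$ and $v=v_\omega\otimes y_{\omega i}$, in the coordinates of that copy, and let $\alpha=\sqrt\eta$. We select the atom
$$\frac{(u+\alpha f_\omega)(v+\alpha f_\omega)^T}{1+\eta}. \tag{6}$$
It is leading, because $(u,v)$ and $(f_\omega,f_\omega)$ are both singular pairs of $H_t$ with value $1$. By (1), its inner product with every later $H_{t'}$ is $(-\eta+\alpha^2)/(1+\eta)=0$. We have therefore built a script.

**Estimating $\Gamma$.** By Lemma 2, we may replace the columns of Phase 3 by those of $\Phi$. The first is within $\delta$ of $I_T/\sqrt T$. Each of the others is a drift part minus either a spare atom or a decrement.

Consider a combination of the drift parts with coefficients $x$. Let $\bar x_q$ be the mean of $x$ over round $q$. By Parseval's identity and Lemma 3(c), the squared norm of the combination is
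$$\sum_\nu\Big\|\sum_{t\text{ a drift}}\bar x_{\nu+t}(X_{t+1}-X_t)\Big\|^2\le\max_{|z|=1}\|P(z)\|^2\sum_q\bar x_q^2=O(\delta^2)\|x\|^2 .$$

So, up to an orthogonal change of variables and an error $O(\delta)$ in operator norm, the columns of $\Gamma$ are of two kinds. The first kind consists of the atoms of Phases 1 and 2, the matrix $I_T/\sqrt T$, and the negated spare atoms. These are orthonormal and lie in $S$. The second kind consists of the negated decrements of the copies. Different copies are orthogonal to each other and to the first kind. Lemma 3(b) now gives
$$\|\Gamma x\|=(1\pm O(\delta))\|x\|. \tag{7}$$

It remains to bound the distance to $S$. Fix a copy. By (6) and $f_\omega f_\omega^T\in S$, the space $S$ contains
$$\tilde a_{\omega i}=a_{\omega i}+\alpha(u_\omega\otimes y_{\omega i})f_\omega^T+\alpha f_\omega(v_\omega\otimes y_{\omega i})^T .$$
Summing over $i$ cancels the last two terms, so $u_\omega v_\omega^T\otimes I\in S$. Since the $f_\omega$ are orthonormal,
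$$\Big\|\sum_{\omega,i}\psi_{\omega i}(\tilde a_{\omega i}-a_{\omega i})\Big\|^2=2\eta\sum_\omega\Big\|\sum_i\psi_{\omega i}y_{\omega i}\Big\|^2\le4\delta^2\|\psi\|^2 .$$
By Lemma 3(b), $D(x)$ is therefore within $O(\delta)\|x\|$ of an element of $S$. The error is supported on the block of this copy and on the two blocks linking it to $I_T$. Errors of different copies are thus orthogonal, and
$$\mathrm{dist}(\Gamma x,S)=O(\delta)\|x\|. \tag{8}$$

**Removing ties.** For $t<L$ we replace $G_t$ by $G_t+\xi V_t$, where $\xi>0$ is small and $V_t$ is orthogonal to all earlier atoms. Atoms other than (6) are themselves orthogonal to all earlier atoms. For them we take $V_t=a_{t+1}$.

For the atom (6), take
$$V_t=(1-\alpha^2)uv^T+\alpha(uf_\omega^T+f_\omega v^T)+F,$$
where $F$ is supported on the block of the current copy and satisfies $Fv=0$ and $F^Tu=0$. This matrix is orthogonal to all atoms that do not come from the current copy.

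We claim that the inner products of $F$ with the other $a_{\omega'l}$ of this copy can be prescribed arbitrarily. Otherwise some nontrivial combination of them has the form $up^T+qv^T$. By Lemma 3(a), we can change bases so that the $u_{\omega'}$ and the $v_{\omega'}$ become standard basis vectors.

For $\omega'\ne\omega$, the diagonal block $\omega'$ of the combination vanishes. Its coefficients are then zero, since the $y_{\omega'l}y_{\omega'l}^T$ are independent. The diagonal block $\omega$ vanishes when compressed to $y_{\omega i}^\perp$. There the other $y_{\omega l}$ project to a regular simplex with $m-1\ge3$ vertices. Their outer squares are again independent, because their Gram matrix is strictly diagonally dominant. This proves the claim, and we choose $F$ to make $V_t$ orthogonal to all earlier atoms.

In the bases $(u,f_\omega)$ and $(v,f_\omega)$, the matrix $V_t-F$ is
$$\begin{pmatrix}1-\alpha^2&\alpha\\ \alpha&0\end{pmatrix}.$$
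It has eigenvalue $1$ on $(1,\alpha)$, and its other eigenvalue is $-\alpha^2$. The matrix $F$ acts only where the singular values of $G_t$ are strictly below the largest one. So for small $\xi$, the atom (6) is the unique leading atom.

The script is finite. For small enough $\xi$ it is therefore strict, (7) and (8) still hold, and each $\epsilon_t$ changes by a factor of at most $2$.

**Conclusion.** Lemma 1 gives an unambiguous instance with a rank-one target and condition number $1+O(\delta)$. This is at most $\kappa$ when $\delta$ is small. The script has at least $r$ steps, and the matrices have order $O_\delta(r)$. Before the perturbation, $\epsilon_0\le\|\bar A\|^2=w^{2(h-\ell)}$ and $\epsilon_t\ge1/(T+t)$ for every $t\le L$. The theorem follows with $c_\kappa=w^{2(\ell-h)}/(4T)$. ∎

### A.5 Proof of Theorem 3

Let $A$ be the current iterate and $G=\nabla R(A)$. Let $P,P'$ be the projections onto the current column spans of $U,V$, so that $A=PAP'$. Then
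$$\bar A-A=P(\bar A-A)P'+(\bar A-P\bar AP').$$
The two terms are orthogonal, and the second has rank at most $2k$. By strong convexity, and after maximizing over the norms of the two terms,
$$R(A)-R(\bar A)\le-\langle G,\bar A-A\rangle-\frac\sigma2\|\bar A-A\|^2\le\frac{\|PGP'\|^2+2k\|G\|_{\rm op}^2}{2\sigma}.$$

Once the new pair is appended, the projected gradient $\hat G=P_UGP_V$ satisfies
$$\|\hat G\|\ge\max\{\|PGP'\|,\ (1-\tau)\|G\|_{\rm op}\}.$$
By smoothness, the gradient step decreases $R$ by at least
$$\frac{\|\hat G\|^2}{2\beta}\ \ge\ \frac{(1-\tau)^2}{(2k+1)\kappa}\big(R(A)-R(\bar A)\big).$$
The full correction decreases it by at least as much. Induction on $t$ completes the proof. ∎
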